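\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Kh}{\hat K}
\newcommand{\Jopt}{J^{\mathrm{opt}}}
\newcommand{\ep}{\epsilon}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf Zeroth-order LQR Tracking: A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Zhong and Li proved that two-point zeroth-order policy gradient converges globally for the discounted Linear Quadratic Regulator (LQR) with an arbitrary target. We give a short, self-contained proof of their theorem. The cost stays bounded on a ball of complex policies, so Cauchy's estimate yields all the smoothness bounds at once, with explicit constants. A single truncated potential then controls both the loss of stability and the final error, with no martingale inequality. The proof also allows a wider range of step-sizes and tolerances than the original statement.
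\end{abstract}

\section{Introduction}

Linear quadratic problems are among the few continuous control tasks for which model-free learning has global guarantees \cite{fazel,malik}. This paper concerns the version in which a state $x_t\in\R^n$ is to be steered toward a target $x^*$ by inputs $u_t\in\R^k$:
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\min & \displaystyle J:=\E\Big[\sum_{t=0}^\infty\gamma^t\big((x_t-x^*)^\top Q(x_t-x^*)+u_t^\top Ru_t\big)\Big]\\[2mm]
\text{s.t.} & x_{t+1}=Ax_t+Bu_t,\qquad x_0\sim\mathcal D,
\end{array}
\end{equation}
with $0<\gamma<1$. Ren, Zhong and Li \cite{rzl} optimize $J$ over the policies $u_t=Kx_t+\tilde Kx^*$, a class known to contain an optimal controller. Their main theorem says that policy gradient, driven only by sampled costs, reaches optimality gap $\ep$ with probability at least $3/4$. It does so in $\tilde O(d/\ep)$ steps, where $d=2nk$.

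Their proof has three parts. Gradient dominance is obtained by expanding the value function into quadratic, linear and constant terms. Local smoothness rests on sixteen norm and perturbation lemmas, several of them imported from \cite{fazel,malik}. The probabilistic part, which follows \cite{malik}, treats stability and accuracy separately.

\subsection{Our contributions}

We prove \cite[Theorem 1]{rzl} without using any earlier result on LQR or on stochastic gradient methods. After the standard step of appending a constant coordinate to the state, gradient dominance follows from the usual cost-difference computation. We then make two simplifications, both of which apply to the zero-target problem as well.

First, we never estimate how a Lyapunov solution or a gradient changes with the policy. We only bound the \emph{size} of the cost, for complex policies near a given one. Cauchy's estimate turns this into Lipschitz bounds for the cost, the sample cost and the gradient (Proposition~\ref{prop:smooth}).

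Second, we need no separate stability result. The argument of \cite{malik,rzl} constructs a stopped supermartingale, applies a maximal inequality, solves a second recursion on the event of no exit, and combines the two estimates. We replace these steps by one telescoping sum for $\min\{1,w_t\Delta_t\}$, where $\Delta_t$ is the optimality gap and $w_t$ is a deterministic weight (Section~\ref{sec:proof}).

\subsection{Related work}

Gradient dominance for LQR is due to Fazel et al.\ \cite{fazel}. Our proof of Proposition~\ref{prop:pl} is their cost-difference argument, in the matrix form of Bu et al.\ \cite{bu}. State augmentation is standard in tracking; see Kiumarsi et al.\ \cite{kiumarsi}. The shortest earlier route to smoothness that we know is also in \cite{bu}: the cost is analytic and coercive, so its sublevel sets are compact. That route gives no constants until the Hessian is computed and estimated. Ours needs neither coercivity nor a Hessian formula. The weighted norm we use is the strong stability device of Cohen et al.\ \cite{cohen}.

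For the algorithm, the closest work is Malik et al.\ \cite{malik}. Our one-step estimate combines the smoothing identity of Flaxman et al.\ \cite{flaxman} with the usual computation for biased stochastic gradients (see \cite{ajalloeian}). Bounding finite-time failure probabilities by a stochastic Lyapunov function goes back to Kushner \cite{kushner}, and our potential is a particular choice of such a function. More recently, Kang and You \cite{kang} have studied gradient dominance and smoothness for an average-cost tracking problem. Li and Xie \cite{lixie} obtain high-probability guarantees for LQR with decaying step-sizes, using Azuma's inequality and the landscape lemmas of \cite{malik}.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_2$ for the operator norm, $\smin$ for the smallest singular value and $\sr$ for the spectral radius. The symbol $\top$ means transpose without conjugation, also for complex matrices. Conditional expectation given the first $t$ iterations of the algorithm is $\E^t$.

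\section{Problem Setup}

A policy is a matrix $\Kh=[K\ \ \tilde K]\in\R^{k\times2n}$, which we identify with a vector in $\R^d$. Let $J(\Kh;x_0)$ be the discounted sum in \eqref{eq:problem} under $u_t=Kx_t+\tilde Kx^*$, and set
\[
J(\Kh):=\E\,J(\Kh;x_0),\qquad \Jopt:=\inf_{\Kh}J(\Kh)\ge0,\qquad \G_C:=\{\Kh:J(\Kh)\le C\}.
\]

\begin{assumption}
The initial policy $\Kh_0=[K_0\ \ \tilde K_0]$ satisfies $\sqrt\gamma\,\sr(A+BK_0)<1$.
\end{assumption}

\begin{assumption}
The matrices $Q$, $R$ and $\Sigma:=\E[x_0x_0^\top]$ are positive definite, $\E[x_0]=0$, and $\norm{x_0}\le C_n$ on the support of $\mathcal D$.
\end{assumption}

Both assumptions are in force in \cite[Theorem 1]{rzl}. That paper begins with a Gaussian $\mathcal D$, but imposes $\norm{x_0}\le C_n$ from its Proposition 2 onward. It also assumes controllability, which we do not need.

\section{Optimization landscape of LQR tracking}

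We absorb the target and the discount into the state. Define
\[
y_t:=\gamma^{t/2}\begin{bmatrix}x_t\\1\end{bmatrix},\quad
U:=\begin{bmatrix}I&0\\0&x^*\end{bmatrix},\quad
\bar A:=\sqrt\gamma\begin{bmatrix}A&0\\0&1\end{bmatrix},\quad
\bar B:=\sqrt\gamma\begin{bmatrix}B\\0\end{bmatrix},
\]
and $\bar Q:=[I\ \ {-x^*}]^\top Q\,[I\ \ {-x^*}]$. If $x^*=0$, we omit the constant coordinate: then $y_t=\gamma^{t/2}x_t$, $U=[I\ \ 0]^\top$ and $(\bar A,\bar B,\bar Q)=(\sqrt\gamma A,\sqrt\gamma B,Q)$. In both cases $U$ has full column rank, and
\[
S:=\E[y_0y_0^\top]\succeq\alpha I,\qquad \alpha:=\min\{1,\smin(\Sigma)\}.
\]
For a policy $\Kh$, put
\[
W:=\Kh U,\qquad M:=\bar A+\bar BW,\qquad Q_W:=\bar Q+W^\top RW.
\]
Then $y_{t+1}=My_t$, and the discounted cost at time $t$ is $y_t^\top Q_Wy_t$. We work with the two series
\[
X:=\sum_{t\ge0}M^tS(M^t)^\top,\qquad P:=\sum_{t\ge0}(M^t)^\top Q_WM^t.
\]
For a second policy $\Kh'$ we write $W',M',X',P'$. If $\sr(M)<1$, both series converge, and
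\begin{equation}\label{eq:lyap}
X=S+MXM^\top,\qquad P=Q_W+M^\top PM,\qquad J(\Kh)=\tr(Q_WX)=\tr(PS).
\end{equation}

\begin{lemma}[Bounds on a sublevel set]\label{lem:bounds}
If $\Kh\in\G_C$, then $\sr(M)<1$ and
\[
\alpha I\preceq X\preceq b_CI,\qquad \norm{W}^2\le\frac{C}{\alpha\smin(R)},\qquad\text{where } b_C:=\frac{2C}{\smin(Q)}+\frac{1+2\norm{x^*}^2}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Sum the inequality $\norm{y_t}^2\le\gamma^t(2\norm{x_t-x^*}^2+2\norm{x^*}^2+1)$ over $t$ and take expectations. This gives $\alpha\sum_t\norm{M^t}^2\le\sum_t\E\norm{y_t}^2\le b_C$. Hence $\sr(M)<1$ and $\tr X\le b_C$. Finally, $X\succeq S\succeq\alpha I$, so $C\ge\tr(W^\top RWX)\ge\alpha\smin(R)\norm{W}^2$.
\end{proof}

Thus $J$ is finite exactly on the open set where $\sr(M)<1$. This set contains $\Kh_0$, since every eigenvalue of $M$ is either $\sqrt\gamma$ or an eigenvalue of $\sqrt\gamma(A+BK)$. On it, the first equation in \eqref{eq:lyap} is a nonsingular linear system for $X$, so $X$ and $J$ are smooth functions of $\Kh$.

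\begin{proposition}[Gradient dominance]\label{prop:pl}
Every policy of finite cost satisfies
\[
J(\Kh)-\Jopt\le\frac1\mu\norm{\nabla J(\Kh)}^2,\qquad \mu:=\frac{4\alpha^2\smin(U)^2\smin(R)}{b_{\Jopt}}.
\]
\end{proposition}

\begin{proof}
Let $\Kh'$ also have finite cost. Put $D:=W'-W$, $E:=RW+\bar B^\top PM$ and $H:=R+\bar B^\top P\bar B$. Expanding in $D$ and using the equation for $P$ gives
\[
Q_{W'}+M'^\top PM'-P=D^\top E+E^\top D+D^\top HD.
\]
Multiply by $X'$ and take traces. Since $X'-M'X'M'^\top=S$, we obtain
\begin{equation}\label{eq:diff}
J(\Kh')-J(\Kh)=\tr\big((D^\top E+E^\top D+D^\top HD)X'\big).
\end{equation}
Here $D=(\Kh'-\Kh)U$, and $X'\to X$ as $\Kh'\to\Kh$. Therefore $\nabla J(\Kh)=2EXU^\top$, and so $\norm{\nabla J(\Kh)}\ge2\alpha\smin(U)\norm{E}$.

Since $H\succeq\smin(R)I$, completing the square gives $D^\top E+E^\top D+D^\top HD\succeq-E^\top E/\smin(R)$. By \eqref{eq:diff} and Lemma~\ref{lem:bounds},
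\[
J(\Kh)-J(\Kh')\le\frac{b_{J(\Kh')}\norm{E}^2}{\smin(R)}\le\frac{b_{J(\Kh')}\norm{\nabla J(\Kh)}^2}{4\alpha^2\smin(U)^2\smin(R)}.
\]
Now let $J(\Kh')$ tend to $\Jopt$.
\end{proof}

\begin{proposition}[Local smoothness]\label{prop:smooth}
For each $C>0$ there are $\rho,\lambda,L>0$, depending only on $(A,B,Q,R,\Sigma,\gamma,x^*,C,C_n)$, with the following property. If $\Kh\in\G_C$, $\norm{\Kh'-\Kh}\le\rho$ and $\norm{x_0}\le C_n$, then $J(\Kh')<\infty$ and
\[
\norm{\nabla J(\Kh';x_0)}\le\lambda,\qquad \norm{\nabla J(\Kh')}\le\lambda,\qquad \norm{\nabla^2J(\Kh')}_2\le L.
\]
In particular, $J(\cdot\,;x_0)$ and $J$ are $\lambda$-Lipschitz, and $\nabla J$ is $L$-Lipschitz, on the ball of radius $\rho$ about $\Kh$.
\end{proposition}

\begin{proof}
Fix $\Kh\in\G_C$ and put $\kappa:=b_C/\alpha\ge1$. The norm $\norm{N}_X:=\norm{X^{-1/2}NX^{1/2}}_2$ on complex matrices is submultiplicative. By Lemma~\ref{lem:bounds}, it differs from $\norm{N}_2$ by a factor of at most $\sqrt\kappa$ in either direction. Also $MXM^\top=X-S\preceq(1-1/\kappa)X$, so $\norm{M}_X\le1-1/(2\kappa)$. Set
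\[
\rho:=\frac{1}{12\kappa^{3/2}(1+\norm{B}_2)\norm{U}_2}.
\]
Let $\Kh'$ be a \emph{complex} matrix with $\norm{\Kh'-\Kh}\le3\rho$. Then $\norm{W'-W}_2\le1$ and $\norm{M'-M}_X\le1/(4\kappa)$. Hence
\[
\norm{(M')^t}_2\le\sqrt\kappa\,\Big(1-\frac1{4\kappa}\Big)^t.
\]
The series for $P'$, whose terms are polynomials in $\Kh'$, therefore converges uniformly on this complex ball. Its sum is holomorphic in the interior, and
\[
\norm{P'}_2\le p:=4\kappa^2\Big(\norm{\bar Q}_2+\norm{R}_2\Big(1+\sqrt{C/(\alpha\smin(R))}\Big)^2\Big).
\]

Let $f(\Kh')$ be either $y_0^\top P'y_0$ or $\tr(P'S)$. For real $\Kh'$ these are $J(\Kh';x_0)$ and $J(\Kh')$, and in both cases $|f|\le p(1+C_n^2)$ on the complex ball. Take a real $\Kh'$ within distance $\rho$ of $\Kh$, and real unit directions $v_1,v_2$. The function $(s_1,s_2)\mapsto f(\Kh'+s_1v_1+s_2v_2)$ is holomorphic for $|s_1|,|s_2|<\rho$. Cauchy's estimate gives
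\[
|\partial_{v_1}f(\Kh')|\le\frac{p(1+C_n^2)}{\rho}=:\lambda,\qquad
|\partial_{v_1}\partial_{v_2}f(\Kh')|\le\frac{p(1+C_n^2)}{\rho^2}=:L.\qedhere
\]
\end{proof}

\section{Algorithm design}

We analyze the algorithm of \cite{rzl} as it stands. For a radius $r>0$ and a direction $\delta$ in the unit sphere $\mathbb S^{d-1}$, its gradient estimate is
\[
z_r(\Kh;x_0,\delta):=\frac{d}{2r}\big(J(\Kh+r\delta;x_0)-J(\Kh-r\delta;x_0)\big)\,\delta.
\]

\paragraph{Algorithm 1 (zeroth-order LQR tracking).} The inputs are $\Kh_0$, a step-size $\eta>0$, a radius $r>0$, a batch size $m\ge1$ and a horizon $T$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw $x_0^i\sim\mathcal D$ and $\delta^i\sim\mathrm{Unif}(\mathbb S^{d-1})$ for $i=1,\dots,m$, independently of each other and of the past.
\item Set $z_t:=\frac1m\sum_{i=1}^mz_r(\Kh_t;x_0^i,\delta^i)$ and $\Kh_{t+1}:=\Kh_t-\eta z_t$.
\end{enumerate}
The output is $\Kh_T$.

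\section{Main results}

\subsection{Convergence of Algorithm 1}

\textbf{Preliminaries.} Write $J_0:=J(\Kh_0)$, $\G:=\G_{10J_0}$ and $\Delta_t:=J(\Kh_t)-\Jopt$. Fix \emph{any} $\mu,\rho,L>0$ such that, whenever $\Kh\in\G$ and $\norm{v}\le\rho$, the cost $J(\Kh+v)$ is finite and
\begin{equation}\label{eq:constants}
\mu\big(J(\Kh)-\Jopt\big)\le\norm{\nabla J(\Kh)}^2,\qquad
\norm{\nabla J(\Kh+v)-\nabla J(\Kh)}\le L\norm{v}.
\end{equation}
Propositions~\ref{prop:pl} and~\ref{prop:smooth} show that such constants exist. The theorem does not depend on the particular values found there. As in \cite{rzl}, let
\[
Z_\infty:=\sup_{\Kh\in\G,\,x_0,\,\delta}\norm{z_r(\Kh;x_0,\delta)},\qquad
Z_2:=\sup_{\Kh\in\G}\E\norm{z_r(\Kh;x_0,\delta)-\E z_r(\Kh;x_0,\delta)}^2,
\]
where $x_0$ ranges over the support of $\mathcal D$.

\begin{theorem}[Convergence of LQR tracking]\label{thm:main}
Let $0<\ep<120\Delta_0$, and run Algorithm 1 with
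\[
\eta\le\min\Big\{\frac{m\ep\mu}{240LZ_2},\frac1L,\frac\rho{Z_\infty}\Big\},\qquad
r\le\min\Big\{\sqrt{\frac{\ep\mu}{240L^2}},\rho\Big\},\qquad
T=\Big\lceil\frac4{\mu\eta}\log\frac{120\Delta_0}\ep\Big\rceil.
\]
With probability at least $3/4$, all of $\Kh_0,\dots,\Kh_T$ lie in $\G$ and $J(\Kh_T)-\Jopt\le\ep$.
\end{theorem}

This contains \cite[Theorem 1]{rzl}, which has $1/(4L)$ in place of $1/L$ and also requires $\ep\log(120\Delta_0/\ep)\le5\Delta_0$. If $\ep\ge120\Delta_0$, no steps are prescribed and $\Kh_0$ already meets the tolerance.

\begin{corollary}[Sample complexity]\label{cor:sample}
Take $\rho,\lambda,L$ from Proposition~\ref{prop:smooth} with $C=10J_0$, and let $r\le\rho$. Then $Z_\infty\le d\lambda$ and $Z_2\le d\lambda^2$. Hence the step-size in Theorem~\ref{thm:main} can be chosen so that
\[
T=\Big\lceil\max\Big\{\frac{960Ld\lambda^2}{m\mu^2\ep},\frac{4L}\mu,\frac{4d\lambda}{\mu\rho}\Big\}\log\frac{120\Delta_0}\ep\Big\rceil.
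\]
\end{corollary}

This is the $\tilde O(d/\ep)$ rate. The proof is in Appendix~\ref{app:sample}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We estimate the effect of one iteration, and then sum the estimate along a truncated potential. Integrating the second inequality in \eqref{eq:constants} along a segment gives
\begin{equation}\label{eq:descent}
J(\Kh+v)\le J(\Kh)+\langle\nabla J(\Kh),v\rangle+\frac L2\norm{v}^2\qquad(\Kh\in\G,\ \norm{v}\le\rho).
\end{equation}

\begin{lemma}[One iteration]\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:main}, put $a:=\eta\mu/2$. If $\Kh_t\in\G$, then
\[
\E^t[\Delta_{t+1}]\le(1-a)\Delta_t+\frac{a\ep}{120}.
\]
Moreover, $a\le1$.
\end{lemma}

\begin{proof}
Let $g:=\nabla J(\Kh_t)$ and $h:=\E^t[z_t]$. Average over $x_0$, use the symmetry $\delta\mapsto-\delta$, and apply the divergence theorem. With $v$ uniform in the unit ball, this gives
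\[
h=\frac dr\,\E_\delta\big[J(\Kh_t+r\delta)\,\delta\big]=\E_v\big[\nabla J(\Kh_t+rv)\big].
\]
Hence $\norm{h-g}\le Lr$. By independence, $\E^t\norm{z_t}^2\le\norm{h}^2+Z_2/m$. Since $\norm{\eta z_t}\le\rho$ and $\eta L\le1$, inequality \eqref{eq:descent} yields
\begin{align*}
\E^t[\Delta_{t+1}]
&\le\Delta_t-\eta\langle g,h\rangle+\frac\eta2\norm{h}^2+\frac{L\eta^2Z_2}{2m}\\
&=\Delta_t-\frac\eta2\norm{g}^2+\frac\eta2\norm{h-g}^2+\frac{L\eta^2Z_2}{2m}.
\end{align*}
By \eqref{eq:constants}, $\frac\eta2\norm{g}^2\ge a\Delta_t$. Each of the last two terms is at most $a\ep/240$, by the choice of $r$ and $\eta$.

For $a\le1$ it suffices to check that $\mu\le2L$. Start at $\Kh_0$, where the gradient is nonzero because $\Delta_0>0$. As long as $\norm{\nabla J}>L\rho$, move a distance $\rho$ in the direction $-\nabla J$. By \eqref{eq:constants} and \eqref{eq:descent}, each move keeps the gradient nonzero and lowers $J$ by at least $L\rho^2/2$. So we reach a point of $\G$ with $0<\norm{\nabla J}\le L\rho$. There, \eqref{eq:descent} with $v=-\nabla J/L$ gives $\norm{\nabla J}^2/(2L)\le J-\Jopt\le\norm{\nabla J}^2/\mu$.
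\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If an iterate leaves $\G$, keep it fixed from then on. This does not change the event in the theorem, which now fails exactly when $\Kh_T\notin\G$ or $\Delta_T>\ep$. For $0\le t\le T$ define
\[
V_t:=\min\{1,w_t\Delta_t\},\qquad w_t:=\frac{(1-a)^{T-t}}{\ep}+\frac1{10\Delta_0},
\]
with $0^0=1$. If $\Kh_t\notin\G$, then $\Delta_t>10J_0-\Jopt\ge10\Delta_0$, so $V_t=1$. If $\Delta_T>\ep$, then $V_T=1$ too. The probability of failure is therefore at most $\E[V_T]$.

We claim that, for $t<T$,
\begin{equation}\label{eq:potential}
\E^t[V_{t+1}]\le V_t+\frac{a\ep}{120}\,w_{t+1}.
\end{equation}
If $V_t=1$, this holds because $V_{t+1}\le1$. Otherwise $\Kh_t\in\G$ and $V_t=w_t\Delta_t$. The claim then follows from $V_{t+1}\le w_{t+1}\Delta_{t+1}$, Lemma~\ref{lem:step} and $(1-a)w_{t+1}\le w_t$.

Put $s:=\ep/(120\Delta_0)\in(0,1)$. Taking expectations in \eqref{eq:potential} and summing,
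\[
\E[V_T]\le w_0\Delta_0+\frac{a\ep}{120}\sum_{t=1}^Tw_t
\le\frac{(1-a)^T}{120s}+\frac1{10}+\frac1{120}+\frac{aTs}{10}.
\]
The choice of $T$ gives $2\log(1/s)\le aT\le1+2\log(1/s)$. Thus $(1-a)^T\le s^2$, and
$aTs\le s(1+2\log(1/s))\le2/\sqrt e<5/4$. We conclude that
\[
\E[V_T]\le\frac1{120}+\frac1{10}+\frac1{120}+\frac18=\frac{29}{120}<\frac14.\qedhere
\]
\end{proof}

\section{Conclusion and future work}

Global convergence of zeroth-order LQR tracking follows from one cost-difference identity, one bound on the cost of complex policies, and one truncated potential. Section~\ref{sec:proof} uses only that $J$ is nonnegative, is smooth where finite, and satisfies \eqref{eq:constants}, so it applies to other objectives with these properties. It would be interesting to see whether an exponential version of the potential recovers the high-probability bounds of \cite{lixie} as briefly.

\appendix
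\section{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

A variance bound linear in $d$ for this estimator is due to Shamir \cite{shamir}, and Poincar\'e inequalities are used for such bounds in \cite{akhavan}. We use the following classical one, which says that the first nonzero Steklov eigenvalue of the unit ball $\mathbb B^d$ equals $1$ (see \cite{steklov}). If $\varphi$ is continuously differentiable on the closed ball and has mean zero on $\mathbb S^{d-1}$, then
\[
\int_{\mathbb S^{d-1}}\varphi^2\le\int_{\mathbb B^d}\norm{\nabla\varphi}^2.
\]
This inequality is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Fix $\Kh\in\G$ and $x_0$ with $\norm{x_0}\le C_n$. Put
\[
\varphi(v):=\frac{J(\Kh+rv;x_0)-J(\Kh-rv;x_0)}{2r},
\]
so that $z_r(\Kh;x_0,\delta)=d\,\varphi(\delta)\,\delta$. The function $\varphi$ is odd, and $\norm{\nabla\varphi}\le\lambda$ on $\mathbb B^d$ by Proposition~\ref{prop:smooth}. Hence $|\varphi|\le\lambda$, which gives $Z_\infty\le d\lambda$. The area of the sphere is $d$ times the volume of the ball, so the inequality above gives $\E_\delta[\varphi(\delta)^2]\le\lambda^2/d$. Averaging over $x_0$ gives $Z_2\le d\lambda^2$. Now apply Theorem~\ref{thm:main} with
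\[
\eta=\min\Big\{\frac{m\ep\mu}{240Ld\lambda^2},\frac1L,\frac{\rho}{d\lambda}\Big\}.\qedhere
\]
\end{proof}

\end{document}
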